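# A SHORT PROOF OF THE UNIFORM PARTICLE ESTIMATES FOR FEYNMAN–KAC LYAPUNOV EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Del Moral and Miclo on the Moran particle approximation of Lyapunov exponents. The potential and the selection rates are bounded, and the normalized Feynman–Kac semigroup is assumed to be exponentially stable in total variation, uniformly in the initial law. We apply Duhamel's formula to an average over pairs of distinct particles. The only term that is not of order $1/N$ is nonpositive and can be discarded. This leads to a time-uniform $L_2$ error of order $N^{-1/2}$, with no stochastic calculus and no assumption on a generator. The discrete time theorem, under a strong mixing condition, is proved as well.

**Mathematics Subject Classification.** 65C35, 47D08, 82C22.

*Keywords and phrases:* Feynman–Kac formula, Lyapunov exponent, Moran particle system, Duhamel formula, uniform estimates.

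**Contents**

- Introduction
  - 0.1. Description of the models
  - 0.2. Statement of the results
- 1\. Feynman–Kac flows
- 2\. Continuous time and Moran type models
  - 2.1. A perturbation formula
  - 2.2. $L_2$-estimates
  - 2.3. Uniform estimates
- 3\. Discrete time and genetic type models
- References

## Introduction

The purpose of this article is to prove by elementary means that a Moran particle system approximates a stable Feynman–Kac flow with bounded potential, and its Lyapunov exponent, uniformly in time. This is the main result of Del Moral and Miclo [9] (Theorem 0.5, with the quantitative form given in Theorem 3.6). They obtained an error of order $N^{-\beta/2}$ for some $\beta\in(0,1]$ and conjectured that $\beta=1$ under a mixing condition.

We begin with a comparison of the existing arguments. The proof in [9] multiplies the empirical measure by a random exponential weight to produce a martingale. It computes the increasing process of this martingale through the carré du champ, removes the mutation generator from the result by a second martingale and an integration by parts, and returns to probability measures by estimating ratios. For general killed processes on a finite horizon, weighted martingales are also the tool of Villemonais [14] and of Cérou *et al.* [3].

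The uniform rate $N^{-1/2}$ is due to Rousset [13], for reversible diffusions. His method was adapted to jump processes in [1] and to countable state spaces in [4]. Arnaudon and Del Moral [2] and Journel and Rousset [12] simplified the analysis by applying stochastic calculus to the nonlinear flow started from the empirical measure. Both work under assumptions on the domain of the generator. The proof in [12] also uses uniform bounds on the carré du champ of the semigroup, which are not among the hypotheses of [9]. These works contain further results in continuous time, on higher moments, bias or concentration, which we do not discuss.

Our proof has two steps.

First we estimate the second moment of the empirical measure directly, with no weight. Once the potential is normalized to be nonnegative, the nonlinear part of the dynamics contributes the term $-2\,m(V)\,m(g)^2$, where $m$ is the empirical measure and $g$ is the test function. We drop this term, and what remains is visibly of order $1/N$. This computation, Lemma 2.2, is the only second moment estimate on the particle dynamics that we need.

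Then we show that the supremum over all times of the error satisfies one scalar inequality, (12) below. Two choices of its free parameter give the explicit bound of [9] and the rate $N^{-1/2}$.

Several ingredients come from earlier work. The idea of avoiding the carré du champ by tensorizing the empirical measure is due to Del Moral and Miclo [8]; see [9, Sect. 0.1]. Pair correlations of Fleming–Viot systems were estimated by Ferrari and Marić [10] through a graphical construction. The deterministic estimates of Section 1 are known, and appear in [2, (1.6), (2.7), (2.8)]. Combining local errors with stability goes back to Del Moral and Guionnet [6] and to [7]. Cox, Horton and Villemonais [5] also improve a finite horizon $L_2$ bound to a uniform one, for a related branching model. Our contribution is the use of the sign in Lemma 2.2 and the short proof that results.

### 0.1. Description of the models

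Let $X$ be a time homogeneous, progressively measurable Markov process on a measurable space $E$, with time index $\mathbb R_+$ or $\mathbb N$. Its semigroup $P_t(f)(x)$ is taken to be jointly measurable in $(t,x)$. All test functions, and the potential $V$, are bounded and measurable. We write $\|f\|$ for the supremum norm, $\operatorname{osc}(f)=\sup f-\inf f$, and $\|Y\|_p=\mathbb E(|Y|^p)^{1/p}$.

The Feynman–Kac semigroup is, according to the time index,
$$Q_tf(x)=\mathbb E_x\Big[f(X_t)\,e^{\int_0^tV(X_s)ds}\Big]\qquad\text{or}\qquad Q_nf(x)=\mathbb E_x\Big[f(X_n)\,e^{\sum_{k<n}V(X_k)}\Big].$$
For a probability measure $\eta$ put $\Phi_t(\eta)(f)=\eta(Q_tf)/\eta(Q_t1)$. We fix an initial law $\eta_0$ and set
$$\eta_t=\Phi_t(\eta_0),\qquad \lambda_t=\frac1t\ln\eta_0(Q_t1),\qquad \lambda=\lim_{t\to\infty}\frac1t\ln\|Q_t1\|.$$
The limit $\lambda$ exists by subadditivity and is the logarithmic Lyapunov exponent. Stability is measured by the total variation diameter
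$$a(t)=\sup_{\eta,\zeta}\ \sup_{\operatorname{osc}(f)\le1}|\Phi_t(\eta)(f)-\Phi_t(\zeta)(f)|\ \le1.$$

The particle system $\xi_t\in E^N$, $N\geq1$, starts from $N$ independent points with law $\eta_0$. We write $m(x)=\frac1N\sum_i\delta_{x^i}$ and $\eta^N_t=m(\xi_t)$.

*Continuous time.* Let $w:E\times E\to[0,b]$, with $b<\infty$, be a measurable function such that
$$w(y,z)-w(z,y)=V(z)-V(y).\tag{1}$$
This form of the condition is taken from [1, Lemma 2.4]. The particles move as independent copies of $X$, and particle $i$ jumps onto particle $j$ at rate $w(x^i,x^j)/N$. The jump operator is thus
$$JF(x)=\frac1N\sum_{i,j}w(x^i,x^j)\,\big[F(x_{(i,j)})-F(x)\big],$$
where $x_{(i,j)}$ is $x$ with $x^i$ replaced by $x^j$. Precisely, $\xi$ is the Markov process obtained by applying the Markov kernel $K=\mathrm{Id}+J/\Lambda$ at the times of an independent Poisson clock of rate $\Lambda>Nb$. The particle exponent is
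$$\lambda^N_t=\frac1t\int_0^t\eta^N_s(V)\,ds.$$
The models of [9] correspond to
$$w(y,z)=\rho V(z)+(1-\rho)V'(y),\qquad b=\rho\|V\|+(1-\rho)\|V'\|,\tag{2}$$
where $\rho\in[0,1]$, $V,V'\ge0$ and $V+V'$ is constant.

*Discrete time.* Let $(K_\eta)$ be any measurable family of Markov kernels with $\eta K_\eta=\Phi_1(\eta)$. Given the past, the particles $\xi^i_{n+1}$ are independent, with laws $K_{\eta^N_n}(\xi^i_n,\cdot)$. The particle exponent is $\lambda^N_n=\frac1n\sum_{k=0}^{n-1}\ln\eta^N_k(e^V)$.

### 0.2. Statement of the results

In continuous time we use the exponential stability hypothesis of [9, Theorem 3.6]:

**(S)** There are $t_0,\sigma>0$ such that $a(t)\le e^{-\sigma t}$ for all $t\ge t_0$.

Under (S) we put
$$H=e^{\operatorname{osc}(V)(t_0+1/\sigma)},\qquad \tau=\max\big(t_0,\ \sigma^{-1}\ln(4H)\big),\qquad C=4e^{b\tau},\qquad \beta=\frac{\sigma}{\sigma+b}.$$

**Theorem 0.1** (continuous time). *For every $t>0$ we have $\mathbb E(e^{t\lambda^N_t})=e^{t\lambda_t}$. If (S) holds, then the uniform error*
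$$D_N=\sup_{t\ge0}\ \sup_{\operatorname{osc}(f)\le1}\|\eta^N_t(f)-\eta_t(f)\|_2$$
*satisfies*
$$D_N\le\frac C{\sqrt N}\quad\text{for all }N,\qquad\qquad D_N\le\frac3{N^{\beta/2}}\quad\text{if }\ln N\ge2t_0(\sigma+b),\tag{3}$$
*and for every $t>0$,*
$$\|\lambda^N_t-\lambda_t\|_2\le\operatorname{osc}(V)\,D_N,\qquad|\lambda_t-\lambda|\le\frac{\ln H}t.\tag{4}$$
*Suppose moreover that $P$ has a reversible probability $\mu$, and that a bounded $\varphi>0$ satisfies $Q_t\varphi=e^{\lambda t}\varphi$ for all $t$. Then, for $\operatorname{osc}(f)\le1$ and $t\ge(\ln N)/(2\sigma)$,*
$$\Big\|\eta^N_t(f)-\frac{\mu(\varphi f)}{\mu(\varphi)}\Big\|_2\le\frac{C+e^{\sigma t_0}}{\sqrt N}.\tag{5}$$

**Remark 0.2.** Take the rates (2). With $\eta_0=\delta_x$ we obtain all the assertions of [9, Theorem 0.5], with exponent $1$ and with constants independent of $x$, $t$ and $N$. The eigenfunction equation $(L+V)\varphi=\lambda\varphi$ assumed there, where $L+V$ generates $Q$, integrates to ours. If a purely numerical constant is wanted for all $N$, then $D_N\le\min(1,C/\sqrt N)\le2N^{-\theta/2}$ with $\theta=1/\log_2C$.

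For $\|f\|\le1$, the second bound in (3) gives the error $6N^{-\beta/2}$. This implies [9, Theorem 3.6], which has $8$ in place of $6$, and $2b+2\|V\|$ in place of $b$ both in $\beta$ and in the condition on $N$.

The next statement is [9, Theorem 0.4], with the sums defining both exponents taken over $0\le k<n$.

**Theorem 0.3** (discrete time). *For every $n\ge1$ we have $\mathbb E(e^{n\lambda^N_n})=e^{n\lambda_n}$. Suppose that $P_1(x,\cdot)\ge\varepsilon P_1(y,\cdot)$ for some $\varepsilon>0$ and all $x,y\in E$. Then, for $p\ge1$,*
$$\|\lambda^N_n-\lambda_n\|_p\le\frac{2B_p\,e^{2\operatorname{osc}(V)}}{\varepsilon^3\sqrt N},\qquad|\lambda_n-\lambda|\le\frac{\operatorname{osc}(V)+\ln(1/\varepsilon)}n,$$
*where $B_p$ depends only on $p$. Suppose moreover that $P_1$ has a reversible probability $\mu$, and that a bounded $\varphi>0$ satisfies $Q_1\varphi=e^\lambda\varphi$. Then, for $\operatorname{osc}(f)\le1$ and $n\ge(\ln N)/(2\varepsilon^2)$,*
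$$\Big\|\eta^N_n(f)-\frac{\mu(\varphi P_1f)}{\mu(\varphi)}\Big\|_p\le\frac{1+2B_p\,e^{\operatorname{osc}(V)}\varepsilon^{-3}}{\sqrt N}.$$

Adding a constant to $V$, with $w$ or $K_\eta$ kept fixed, changes neither $\Phi$ nor the particles. It adds the same constant to $\lambda$, $\lambda_t$ and $\lambda^N_t$. **From now on we therefore assume that $\inf V=0$.** In continuous time, (1) then gives
$$0\le V\le b,\qquad\|Q_tg\|\le e^{bt}\|g\|.$$

## 1. Feynman–Kac flows

This section contains the two deterministic facts that we need. The first holds for both time indices.

**Lemma 1.1.** *Suppose that, for some constant $H$ and all $t$,*
$$\sup Q_t1\le H\inf Q_t1.\tag{6}$$
*Then $|\lambda_t-\lambda|\le(\ln H)/t$. Moreover, given $t$, $\eta$ and $f$ with $\operatorname{osc}(f)\le1$, there is a function $u$ with $\operatorname{osc}(u)\le2Ha(t)$ such that*
$$|\Phi_t(\zeta)(f)-\Phi_t(\eta)(f)|\le|\zeta(u)-\eta(u)|\qquad\text{for every probability }\zeta.$$

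*Proof.* Since $(\inf Q_t1)^n\le Q_{nt}1\le(\sup Q_t1)^n$, the number $e^{t\lambda}$ lies between $\inf Q_t1$ and $\sup Q_t1$. So does $e^{t\lambda_t}$, which proves the first claim.

For the second, let $g=f-\Phi_t(\eta)(f)$ and $u=Q_tg/\inf Q_t1$. Then $\eta(u)=0$, and the left-hand side equals $|\zeta(Q_tg)|/\zeta(Q_t1)\le|\zeta(u)|$. Finally,
$$Q_tg(x)=Q_t1(x)\,[\Phi_t(\delta_x)(f)-\Phi_t(\eta)(f)],$$
so $\|u\|\le Ha(t)$. $\square$

**Lemma 1.2.** *In continuous time, (S) implies (6) with the constant $H$ of Section 0.2.*

*Proof.* From $\eta(Q_t1)=1+\int_0^t\eta(Q_sV)\,ds$ we get the time average formula
$$\ln\eta(Q_t1)=\int_0^t\Phi_s(\eta)(V)\,ds.$$
Subtract its versions for $\eta=\delta_x$ and $\eta=\delta_y$. The integrands differ by at most $\operatorname{osc}(V)$ for $s<t_0$, and by at most $\operatorname{osc}(V)e^{-\sigma s}$ afterwards. $\square$

## 2. Continuous time and Moran type models

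Here we prove Theorem 0.1. Section 2.1 recalls Duhamel's formula in a form that involves only bounded operators. Section 2.2 applies it to one particle and then to two. Section 2.3 removes the dependence on time.

### 2.1. A perturbation formula

Let $R_t=P_t^{\otimes N}$ be the semigroup of $N$ independent copies of $X$. For a bounded signed kernel $A$ on $E^N$, define the Dyson series
$$R^A_t=\sum_{n\ge0}\ \int_{0<s_1<\dots<s_n<t}R_{s_1}A\,R_{s_2-s_1}A\cdots A\,R_{t-s_n}\ ds_1\cdots ds_n.$$
Its $n$-th term has norm at most $(t\|A\|)^n/n!$. Replacing the factors $A$ by $B$ one at a time gives Duhamel's formula
$$R^A_t-R^B_t=\int_0^tR^A_{t-s}\,(A-B)\,R^B_s\,ds.$$

We identify a function $W$ on $E^N$ with multiplication by $W$. Expanding the exponential and using the Markov property shows that $R^W$ is the Feynman–Kac semigroup of the independent copies with potential $W$. For the interacting system we have in the same way
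$$\mathbb E_x\Big[F(\xi_t)\,e^{\int_0^tW(\xi_s)ds}\Big]=R^{J+W}_tF(x).\tag{7}$$
Indeed, conditioning on the Poisson clock expresses the left-hand side as the above series with $\Lambda K$ in place of $A$ and $e^{-\Lambda s}R^W_s=R^{W-\Lambda}_s$ in place of $R_s$. Expanding each $R^{W-\Lambda}_s$ then produces every word in the two letters $\Lambda K$ and $W-\Lambda$ exactly once, and these letters add up to $J+W$.

For $I\subset\{1,\dots,N\}$, put $g^I(x)=\prod_{i\in I}g(x^i)$ and $V_I(x)=\sum_{i\in I}V(x^i)$. By independence, $R^{V_I}_tg^I=(Q_tg)^I$. Duhamel's formula with $B=V_I$ therefore reads
$$R^A_tg^I=(Q_tg)^I+\int_0^tR^A_{t-s}\,(A-V_I)\,(Q_sg)^I\,ds.\tag{8}$$

### 2.2. $L_2$-estimates

We abbreviate $m=m(x)$, $g_i=g(x^i)$, $V_i=V(x^i)$ and $w_{ij}=w(x^i,x^j)$. Exchanging $i$ and $j$ and using (1), we find
$$J[m(g)]=\frac1{N^2}\sum_{i,j}w_{ij}(g_j-g_i)=\frac1{N^2}\sum_{i,j}(V_j-V_i)\,g_j=m(Vg)-m(V)\,m(g).\tag{9}$$

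**Lemma 2.1.** *For $x\in E^N$ we have $\mathbb E_x\big[\eta^N_t(g)\,e^{\int_0^t\eta^N_s(V)ds}\big]=m(x)(Q_tg)$.*

*Proof.* Take $A=J+m(V)$ and $I=\{i\}$ in (8), and average over $i$. The integrand vanishes by (9) applied to $Q_sg$. Conclude by (7). $\square$

The next lemma is the main step.

**Lemma 2.2.** *For $x\in E^N$ and $\|g\|\le1$,*
$$\mathbb E_x\big[\eta^N_t(g)^2\big]\le\big[m(x)(Q_tg)\big]^2+\frac{3e^{2bt}}N.$$

*Proof.* For any function $g$, set
$$U_g=\frac1{N^2}\sum_{i\ne j}g_ig_j=m(g)^2-\frac{m(g^2)}N,\qquad \Delta_g=JU_g-\frac1{N^2}\sum_{i\ne j}(V_i+V_j)\,g_ig_j.$$
Take $A=J$ and $I=\{i,j\}$ in (8), and sum over $i\ne j$. This gives
$$\mathbb E_x[U_g(\xi_t)]=U_{Q_tg}(x)+\int_0^t\mathbb E_x[\Delta_{Q_sg}(\xi_{t-s})]\,ds.$$
A jump of particle $i$ onto particle $j$ changes $U_g$ by $\frac2N(g_j-g_i)\big(m(g)-\frac{g_i}N\big)$. Hence, by (9),
$$JU_g=2\,m(g)\,m(Vg)-2\,m(V)\,m(g)^2+\frac2{N^3}\sum_{i,j}w_{ij}\,g_i(g_i-g_j).$$
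The sum subtracted in the definition of $\Delta_g$ equals $2\,m(g)\,m(Vg)-\frac2Nm(Vg^2)$. Since $0\le V\le b$ and $0\le w\le b$, it follows that
$$\Delta_g=-2\,m(V)\,m(g)^2+\frac2N\,m(Vg^2)+\frac2{N^3}\sum_{i,j}w_{ij}\,g_i(g_i-g_j)\ \le\ \frac{6b}N\,\|g\|^2.$$
Now let $\|g\|\le1$. Using $m(g)^2\le U_g+1/N$ and $U_{Q_tg}\le m(Q_tg)^2$, we obtain
$$\mathbb E_x\big[\eta^N_t(g)^2\big]-\big[m(x)(Q_tg)\big]^2\le\frac1N+\frac{6b}N\int_0^te^{2bs}\,ds=\frac{3e^{2bt}-2}N.\qquad\square$$

### 2.3. Uniform estimates

*Proof of Theorem 0.1.* Lemma 2.1 with $g=1$, integrated over the initial configuration, gives $\mathbb E(e^{t\lambda^N_t})=\eta_0(Q_t1)=e^{t\lambda_t}$.

Assume (S), and fix $h\ge t_0$ and $f$ with $\operatorname{osc}(f)\le1$. We apply Lemma 2.2 twice.

First take $g=f-\eta_t(f)$. Then $\eta^N_0(Q_tg)$ is an average of $N$ independent centered variables bounded by $e^{bt}$, so its second moment is at most $e^{2bt}/N$. Thus
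$$\|\eta^N_t(f)-\eta_t(f)\|_2\le\frac{2e^{bh}}{\sqrt N}\qquad\text{for }t\le h.\tag{10}$$
Next take $g=f-\Phi_h(m(x))(f)$, for which $m(x)(Q_hg)=0$. By the Markov property at time $t$,
$$\|\eta^N_{t+h}(f)-\Phi_h(\eta^N_t)(f)\|_2\le\frac{2e^{bh}}{\sqrt N}\qquad\text{for }t\ge0.\tag{11}$$

The rest of the error at time $t+h$ is $\Phi_h(\eta^N_t)(f)-\Phi_h(\eta_t)(f)$. Its absolute value is at most $a(h)\le e^{-\sigma h}$. By Lemmas 1.1 and 1.2, its $L_2$ norm is also at most $2He^{-\sigma h}D_N$, because the function $u$ associated with $h$, $\eta_t$ and $f$ is deterministic. Together with (10) and (11), this shows that
$$D_N\le\frac{2e^{bh}}{\sqrt N}+e^{-\sigma h}\min(1,\ 2HD_N)\qquad\text{for all }h\ge t_0.\tag{12}$$

For $h=\tau$ the last term is at most $D_N/2$. As $D_N\le1$ is finite, we get $D_N\le C/\sqrt N$. For $h=(\ln N)/(2(\sigma+b))$, both $e^{bh}/\sqrt N$ and $e^{-\sigma h}$ equal $N^{-\beta/2}$. This proves (3).

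The time average formula of Lemma 1.2 gives $\lambda^N_t-\lambda_t=\frac1t\int_0^t[\eta^N_s(V)-\eta_s(V)]\,ds$. So (4) follows from Minkowski's inequality and Lemma 1.1.

Finally, suppose that $\mu$ is reversible. Then $Q_t$ is symmetric with respect to $\mu$, as one sees by reversing time in each term of its Dyson series (the case $N=1$, $A=V$). Thus $\mu(\varphi\,Q_tf)=e^{\lambda t}\mu(\varphi f)$, and the probability $\nu(f)=\mu(\varphi f)/\mu(\varphi)$ is fixed by $\Phi_t$. For $t\ge(\ln N)/(2\sigma)$ it follows that
$$|\eta_t(f)-\nu(f)|\le a(t)\le e^{-\sigma(t-t_0)}\le\frac{e^{\sigma t_0}}{\sqrt N}.$$
Combined with (3), this is (5). $\square$

## 3. Discrete time and genetic type models

In discrete time, conditional independence takes the place of Lemma 2.2. The argument is the classical one of [6, 7], and we include it so that both particle theorems of [9] are covered.

*Proof of Theorem 0.3.* Put $\pi_0=\eta_0$ and $\pi_k=\Phi_1(\eta^N_{k-1})$ for $k\geq1$. Given the generations before $k$, the variable $\eta^N_k(u)$ is an average of $N$ independent variables and has mean $\pi_k(u)$. In particular, the expectation of
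$$\eta^N_k(Q_{n-k}1)\prod_{l<k}\eta^N_l(e^V)$$
is the same for all $0\le k\le n$. Comparing $k=0$ with $k=n$ gives $\mathbb E(e^{n\lambda^N_n})=e^{n\lambda_n}$.

Assume the mixing condition. Since $Q_n1=e^VP_1Q_{n-1}1$, inequality (6) holds with $H=e^{\operatorname{osc}(V)}/\varepsilon$. The functions $f_n=Q_nf/Q_n1$ satisfy $f_n=M_nf_{n-1}$, where
$$M_n(x,dz)=\frac{P_1(x,dz)\,Q_{n-1}1(z)}{P_1Q_{n-1}1(x)}.$$
These Markov kernels satisfy $M_n(x,\cdot)\ge\varepsilon^2M_n(y,\cdot)$, so they contract oscillations by the factor $1-\varepsilon^2$. As $\Phi_n(\eta)(f)$ is an average of the values of $f_n$, we get $a(n)\le(1-\varepsilon^2)^n$.

Hoeffding's inequality [11] states that an average of $N$ independent variables, each with values in an interval of length $\ell$, deviates from its mean by at least $r$ with probability at most $2e^{-2Nr^2/\ell^2}$. The deviation therefore has $L_p$ norm at most $B_p\,\ell/\sqrt N$. Now write
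$$\eta^N_n-\eta_n=\sum_{k=0}^n\big[\Phi_{n-k}(\eta^N_k)-\Phi_{n-k}(\pi_k)\big].$$
Apply Lemma 1.1 and this bound to the $k$-th term, conditionally on the generations before $k$. For $\operatorname{osc}(f)\le1$ we obtain
$$\|\eta^N_n(f)-\eta_n(f)\|_p\le\frac{2HB_p}{\sqrt N}\sum_{k\ge0}(1-\varepsilon^2)^k=\frac{2B_p\,e^{\operatorname{osc}(V)}}{\varepsilon^3\sqrt N}.\tag{13}$$

We have $\lambda_n=\frac1n\sum_{k<n}\ln\eta_k(e^V)$. Since $1\le e^V\le e^{\operatorname{osc}(V)}$ and the logarithm is $1$-Lipschitz on $[1,\infty)$, (13) gives the bound on $\lambda^N_n-\lambda_n$. The bound on $\lambda_n-\lambda$ comes from Lemma 1.1.

In the reversible case,
$$\mu(\varphi\,P_1Q_1f)=\mu(e^VP_1\varphi\cdot P_1f)=e^\lambda\mu(\varphi\,P_1f),$$
so $\nu(f)=\mu(\varphi P_1f)/\mu(\varphi)$ is fixed by $\Phi_1$. Hence $|\eta_n(f)-\nu(f)|\le e^{-\varepsilon^2n}\le1/\sqrt N$ for $n\ge(\ln N)/(2\varepsilon^2)$, and (13) completes the proof. $\square$
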